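\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\tdn}{{\mathbb T_n^d}}
\newcommand{\E}{\mathsf E}

\title[The optimal rate in quantitative hydrodynamics]{The optimal exponential rate in quantitative hydrodynamics for generalized contact models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the generalized contact process on a $d$-dimensional torus of size $n$, Amorim, Jara and Xiang bounded the relative entropy, and $n^d$ times the mean square error of the hydrodynamic approximation, by a double exponential of time. We show that for smooth kernels and initial densities bounded away from zero, both quantities are at most a polynomial times $e^{2at}$, where $a$ is the reset rate. The exponent depends neither on the strength of the interaction nor on the firing threshold $k$. For every $\gamma<1$ and all large $k$, we then construct a smooth non-symmetric kernel and an initial profile for which both quantities grow at least like $e^{2\gamma at}$, until the error is macroscopic. Over all thresholds and smooth kernels, the optimal rate is therefore $2a$ and the optimal time horizon is $\frac{d}{2a}\log n$.
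\end{abstract}

\maketitle

\section{Introduction}

A hydrodynamic limit replaces a large random system by a deterministic equation on a fixed time interval. A quantitative hydrodynamic limit also says for how long the replacement can be trusted, through the way its error bound depends on time. We study this dependence for the \emph{generalized contact process} of Chariker and Lebowitz \cite{CL}, whose hydrodynamic limit was proved in \cite{CDLP}. In this model each site of a torus of size $n$ carries a neuron with a potential in $\{0,\dots,k\}$. A neuron with potential $k$ is \emph{active}. It raises the potentials of the other neurons at rates given by a kernel $J\geq0$, and it is reset to $0$ at rate $a$.

Using the relative entropy method \cite{Yau,JM}, Amorim, Jara and Xiang \cite{AJX} showed that the entropy of the process with respect to a suitable product measure is at most $Ce^{Ce^{Ct}}$, and that the mean square error of the empirical density is at most $Ce^{Ce^{Ct}}n^{-d}$. The power of $n$ is optimal. The dependence on $t$, which they single out as the weak point of their method, restricts the estimate to times of order $\log\log n$.

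Removing one exponential would not be surprising. For mean-field jump processes, Gronwall's inequality gives bounds of the form $e^{Ct}$ by an argument going back to Kurtz \cite{Kur}; see \cite{LZ} for recent entropy estimates. The rate $C$ is then a Lipschitz constant of the limit equation, and it grows with $J$. In the other direction, the homogeneous active steady state is linearly stable for symmetric convolution kernels \cite{CL}, so it is not clear that any exponential growth takes place.

We show that the worst possible rate is exactly $2a$. For every smooth kernel, however large, and every threshold, the double exponential can be replaced by $e^{2at}$ times a polynomial. Our main result is a family of examples, with large thresholds and non-symmetric kernels, which rules out every smaller rate. We know of no earlier result of either kind for this model.

The upper bound comes from measuring a perturbation by the displacement of firing times that it causes. This point of view is familiar for spiking networks \cite{GHC,JMT}. Here it is useful because the density of active neurons cannot decay faster than $e^{-at}$, which turns out to limit the growth of the displacements.

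The example is a pulse travelling around a ring of populations, as in a synfire chain \cite{Abe}. Two kinds of populations alternate. A \emph{timer} receives barely enough input to fire, so it fires only after a long delay $T$, when its input has decayed by a factor of about $e^{-aT}$. A small change of the total input therefore deforms its pulse by about $e^{aT}$ times that change. A \emph{counter} receives enough input for some of its neurons to fire twice, and how many do so depends on the shape of the incoming pulse. It turns the deformation back into a change of the total input of the next timer.

Section \ref{s2} contains the definitions and the statements. The upper bound is proved in Section \ref{s3} and the example is built in Section \ref{s4}. Appendix \ref{aa} solves the equation of a single site and its linearization, and Appendix \ref{ab} records two standard concentration bounds.

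\section{Preliminaries and Notation}\label{s2}

\subsection{The Generalized Contact Process}

We keep the setting of \cite{AJX}. Fix $d,k\in\bb N$, $a>0$ and a $\mc C^\infty$ kernel $J:\bb T^d\times\bb T^d\to[0,\infty)$. Let $\tdn:=\bb Z^d/n\bb Z^d$ and $N:=n^d$. For $f:\tdn\to\bb R$ put
\[
(J^n\ast f)_x:=\frac1N\sum_{x'\neq x}J\big(\tfrac xn,\tfrac{x'}n\big)f_{x'}.
\]
Let $\mc P_k\subset\bb R^{k+1}$ be the simplex of probability vectors on $\{0,\dots,k\}$. For a configuration $\sigma\in\{0,\dots,k\}^{\tdn}$, let $\vec\sigma_x\in\mc P_k$ have coordinates $\sigma_x^i:=\mathbf 1(\sigma_x=i)$. In the Markov chain $(\sigma(t);t\geq0)$, a site $x$ in state $i<k$ jumps to $i+1$ at rate $(J^n\ast\sigma^k)_x$, and a site in state $k$ jumps to $0$ at rate $a$.

Initially the variables $\sigma_x$ are independent with laws $\vec u_0(x/n)$, where $\vec u_0:\bb T^d\to\mc P_k$ satisfies
\begin{equation}\tag{H1}\label{H1}
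\vec u_0\in\mc C^2,\qquad u_0^i\geq\epsilon>0\quad\text{for }i=0,\dots,k.
\end{equation}

\subsection{The hydrodynamic equation}

Let $e_0,\dots,e_k$ be the canonical basis. Define matrices $A$ and $M$ by $Ae_k=a(e_0-e_k)$, $Me_k=0$, and $Ae_i=0$, $Me_i=e_{i+1}-e_i$ for $i<k$. As in \cite{AJX}, we center the process at the solution $\vec u^n$ of the discretized hydrodynamic equation
\begin{equation}\label{hydro}
\tfrac d{dt}\vec u_x=A\vec u_x+(J^n\ast u^k)_xM\vec u_x
\end{equation}
with initial condition $\vec u_0(x/n)$. Let $H_n(t)$ be the relative entropy of the law of $\sigma(t)$ with respect to the product measure with marginals $\vec u^n_x(t)$, and let
\[
\mc E_n(t):=\max_i\sup_{\|f\|_\infty\leq1}\bb E\Big[\Big(\frac1N\sum_{x\in\tdn}\big(\sigma^i_x(t)-u_x^{n,i}(t)\big)f\big(\tfrac xn\big)\Big)^2\Big],
\]
where $f$ ranges over continuous functions. Theorems 2.2 and 3.1 of \cite{AJX} state that $n^d\mc E_n(t)$ and $H_n(t)$ are at most $Ce^{Ce^{Ct}}$. We improve this as follows.

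\begin{theorem}\label{t1}
For every threshold $k$, smooth kernel $J\geq0$ and profile satisfying \eqref{H1}, there is a constant $C=C(d,k,a,J,\epsilon)$ such that for all $n$ and all $t\geq0$,
\[
H_n(t)+n^d\mc E_n(t)\leq C(1+t)^{d+8}e^{2at}.
\]
\end{theorem}

The next result shows that the rate $2a$ cannot be lowered, even if the constant is allowed to depend on all the data.

\begin{theorem}\label{t2}
Let $d\in\bb N$, $a>0$ and $\gamma\in(0,1)$. For every $k\geq k_0(\gamma)$ there are a smooth kernel $J\geq0$, a smooth profile satisfying \eqref{H1}, a constant $c>0$ and times $t_n\to\infty$ such that, for all large $n$,
\[
t_n\leq\frac{d\log n}{2\gamma a},\qquad
n^d\mc E_n(t)\geq ce^{2\gamma at}\ \text{ for all }t\in[0,t_n],\qquad
\mc E_n(t_n)\geq c.
\]
Moreover, $H_n(t)\geq ce^{2\gamma at}-\log3$ on $[0,t_n]$, and $H_n(t_n)\geq cn^d-\log3$.
\end{theorem}

The kernel and the profile in Theorem \ref{t2} do not depend on $n$ or $t$. The two theorems identify the time horizon of the hydrodynamic limit. If $\beta<d/(2a)$, then
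\[
\sup_{t\leq\beta\log n}\mc E_n(t)\to0\qquad\text{and}\qquad\sup_{t\leq\beta\log n}n^{-d}H_n(t)\to0
\]
for every model covered by Theorem \ref{t1}. If $\beta>d/(2a)$, both statements fail for one of these models.

\begin{remark}
The rate is optimal over all thresholds together. We do not determine the best rate for a given $k$ or among symmetric kernels, and we do not claim that the polynomial factor is needed. The entropy bound of \cite{AJX} holds for bounded kernels, whereas our proof of Theorem \ref{t1} uses $d_*:=\lfloor d/2\rfloor+1$ derivatives of $J$.
\end{remark}

Rescaling time and $J$, we assume from now on that $a=1$. A dot denotes a time derivative.

\section{Hydrodynamic Limit}\label{s3}

In this section we prove Theorem \ref{t1}. We first bound the sensitivity of \eqref{hydro} to its initial condition, and then treat the particle system as a perturbation of \eqref{hydro}.

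\subsection{The linearized equation}

Let $\vec u$ be any $\mc P_k$-valued solution of \eqref{hydro}, and write $y:=u^k$ and $h:=J^n\ast y$. The linearization around $\vec u$ is
\begin{equation}\label{lin}
\tfrac d{dt}\vec W_x=(A+h_xM)\vec W_x+(J^n\ast W^k)_xM\vec u_x,\qquad\sum_iW_x^i=0.
\end{equation}
Put $\|\vec W\|:=\max_x\sum_i|W_x^i|$. The constants in the next estimate do not depend on $n$, $k$ or $J$.

\begin{proposition}\label{p1}
If $\min_xy_x(0)\geq\epsilon>0$, then for all $x$ and $t\geq0$,
\[
|W^k_x(t)|\leq30\,\epsilon^{-1}\|\vec W(0)\|\,e^t\big(\dot y_x(t)+4y_x(t)\big).
\]
\end{proposition}

\begin{proof}
By linearity, assume $\|\vec W(0)\|=\epsilon/30$. We omit the site from the notation, and set
\[
Y(t):=e^ty(t),\quad q(t):=\int_0^tW^k,\quad b:=J^n\ast q,\quad m(t):=\int_0^te^{s-t}|\dot q+q|(s)\,ds.
\]
Since $\dot Y=e^thu^{k-1}\geq0$, both $Y$ and $e^th$ are nondecreasing. We will show that $m<Y$ at all sites and times. Suppose not, and let $t>0$ be the first time at which $m=Y$ at some site.

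Let $s\leq r\leq t$. We have $|q|\leq m$ and $|q(r)-e^{s-r}q(s)|\leq m(r)-e^{s-r}m(s)$. With $\kappa(v):=\max\{1,2-2e^{-v}\}$, this gives
\[
|q(r)-q(s)|\leq m(r)+(1-2e^{s-r})m(s)\leq Y(r)+(\kappa(r-s)-1)Y(s).
\]
As $J\geq0$, it follows that
\[
|b(r)|\leq e^rh(r),\qquad|b(r)-b(s)|\leq e^rh(r)+(\kappa(r-s)-1)e^sh(s).
\]
Now apply Lemma \ref{la}, whose notation $\pi,\bar\pi$ we use. Expanding $u^{k-1}$ in \eqref{A3} by \eqref{A1} produces the differences $b(r)-b(s)$, and we obtain
\begin{equation}\label{key}
|\dot q+q|\leq\dot Y+K+\tfrac1{30}\bar\pi Y(0)\quad\text{on }[0,t],
\end{equation}
where
\[
K(r):=\int_0^r\pi(s,r)h(s)Y(s)\kappa(r-s)\,ds.
\]
Let $Y^*:=\max_{s\leq t}Y(s)\kappa(t-s)$. On $[0,t]$ we have
\begin{equation}\label{twoK}
K\leq(1-\bar\pi)Y^*,\qquad K\leq2\dot Y.
\end{equation}
The first bound follows from \eqref{A2} and the monotonicity of $\kappa$. For the second, \eqref{A1} and the monotonicity of $e^th$ give $\dot Y(r)\geq\int_0^r\pi(s,r)h(s)Y(s)ds$, and $\kappa\leq2$.

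Consider a site where $m(t)=Y(t)$. The function $D:=Y-m$ is nonnegative on $[0,t]$, and by \eqref{key},
\begin{equation}\label{D}
\dot D+D\geq Y-K-\tfrac1{30}\bar\pi Y(0).
\end{equation}
Since $\dot D(t)\leq0=D(t)$ and $\bar\pi>0$, \eqref{twoK} and \eqref{D} imply $Y(t)<Y^*$. As $Y$ is nondecreasing, $Y^*$ is attained at a time $s$ with $\kappa(t-s)>1$. Thus
\[
Y^*=(1+\theta)Y(s),\qquad\theta:=1-2e^{s-t}\in(0,1).
\]
For $0\leq v\leq t-s$ put $\chi(v):=K(t-v)/(2Y(s))$. By \eqref{twoK}, $0\leq\chi\leq1$ and $Y(t-v)\geq Y(s)(1+\int_v^{t-s}\chi)$. Taking $v=0$ shows that $\int_0^{t-s}\chi\leq\theta$. Integrating \eqref{D} over $[s,t]$,
\[
\frac{D(t)}{Y(s)}\geq\frac{1+\theta}2-\int_0^{t-s}\chi(v)(3e^{-v}-1)\,dv-\frac1{30}.
\]
The function $3e^{-v}-1$ is decreasing, and it is positive on $[0,1]$. The integral is therefore at most $\int_0^\theta(3e^{-v}-1)dv$, and
\[
\frac{D(t)}{Y(s)}\geq\frac32\theta+3e^{-\theta}-\frac52-\frac1{30}\geq\frac32\log2-1-\frac1{30}>0.
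\]
This contradicts $D(t)=0$.

Hence $m<Y$ always, and \eqref{key} holds at all times. Since $K\leq2(1-\bar\pi)Y$, we conclude that $|W^k|\leq|\dot q+q|+|q|\leq\dot Y+3Y=e^t(\dot y+4y)$.
\end{proof}

For the entropy we need the following consequence, in which $C=C(\|J\|_\infty)$:
\begin{equation}\label{sqrt}
|W_x^k(t)|\leq C\epsilon^{-1}\|\vec W(0)\|\,e^t\sqrt{y_x(t)}.
\end{equation}
For $t\leq1$ this follows from Gronwall's inequality and $y\geq\epsilon/e$. For $t\geq1$, the bound $|\ddot y|\leq C$ gives $0\leq y(t-v)\leq y(t)-v\dot y(t)+Cv^2$ for $0\leq v\leq1$. Choosing $v=\sqrt{y(t)}$ yields $\dot y\leq C\sqrt y$, and Proposition \ref{p1} applies.

\subsection{The random field}

For $z\in\bb T^d$ let
\[
\hat h(t,z):=\frac1N\sum_{x'}J\big(z,\tfrac{x'}n\big)\sigma_{x'}^k(t),\qquad B(t,z):=A+\hat h(t,z)M.
\]
Let $\vec v_x$ solve $\frac d{dt}\vec v_x=B(t,x/n)\vec v_x$ with $\vec v_x(0)=\vec u_0(x/n)$, and put $\vec w_x:=\vec\sigma_x-\vec v_x$. For every realization, $\vec v_x(t)\in\mc P_k$ and $v_x^k(t)\geq\epsilon e^{-t}$.

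\begin{lemma}\label{l1}
For every $f:\tdn\to\bb R$,
\[
\bb E\Big[\sup_{\|\phi\|_{\mc C^{d_*}}\leq1}\Big(\sum_xf_x\phi\big(\tfrac xn\big)w_x^k(t)\Big)^2\Big]\leq C(1+t)^{2d_*+3}\sum_xf_x^2.
\]
\end{lemma}

\begin{proof}
The processes $\vec{\mc M}_x(t):=\vec\sigma_x(t)-\vec u_0(x/n)-\int_0^tB(s,x/n)\vec\sigma_x(s)ds$ are centered martingales with second moments at most $C(1+t)$. For different $x$ they are uncorrelated, because they start independently and never jump together. If $\Pi(t,s,z)$ is the propagator of $B(\cdot,z)$, then
\[
\vec w_x(t)=\vec{\mc M}_x(t)+\int_0^t\Pi\big(t,s,\tfrac xn\big)B\big(s,\tfrac xn\big)\vec{\mc M}_x(s)\,ds.
\]
The matrices $\Pi$ are stochastic, and the $z$-derivatives of $B$ are bounded by deterministic constants. Duhamel's formula and induction on the order of the derivative give $\|\Pi(t,s,\cdot)B(s,\cdot)\|_{\mc C^{d_*}}\leq C(1+t)^{d_*}$. We absorb the entries of this matrix into $\phi$, apply Lemma \ref{lb2} to the variables $f_x\mc M_x^i(s)$, and use Minkowski's inequality.
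\end{proof}

\subsection{Proof of Theorem \ref{t1}}

The process $\vec v$ solves \eqref{hydro} with the additional term $\vec r_x:=\big(\hat h(\cdot,x/n)-(J^n\ast v^k)_x\big)M\vec v_x$. The scalar factor equals $\frac1N\sum_{x'}J(x/n,x'/n)w^k_{x'}+O(1/N)$. By Lemma \ref{l1} with $f=1$,
\[
\bb E\|\vec r(s)\|^2\leq C(1+s)^{2d_*+3}/N.
\]
Let $\vec u^{(s)}$ solve \eqref{hydro} starting from $\vec v(s)$ at time $s$. For almost every $s$, the derivative $\partial_s\vec u^{(s)}$ solves the linearization around $\vec u^{(s)}$ starting from $\vec r(s)$ at time $s$. By \eqref{sqrt}, with $\epsilon e^{-s}$ in place of $\epsilon$, we get $|\partial_s(u^{(s),k}_x(t))^{1/2}|\leq Ce^t\|\vec r(s)\|$. Integration over $s\in[0,t]$ gives
\begin{equation}\label{hell}
\bb E\Big[\max_x\Big(\sqrt{v_x^k(t)}-\sqrt{u_x^{n,k}(t)}\Big)^2\Big]\leq C(1+t)^{2d_*+5}e^{2t}/N.
\end{equation}

Write $h:=J^n\ast u^{n,k}$, $\bar h:=J^n\ast v^k$, $\tilde h:=J^n\ast\sigma^k$ and $\varrho:=J^n\ast1$. At sites with $\varrho_x=0$ all these fields vanish, and we leave such sites out of the sums below. At time $s$ we have $\tilde h_x\leq\varrho_x$ and $h_x,\bar h_x\geq\epsilon e^{-s}\varrho_x$.

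The product measure in the definition of $H_n(t)$ is the law at time $t$ of independent sites which climb at rates $h_x$ and are reset at rate $1$. The entropy of a marginal is at most the entropy on path space, which is given by Girsanov's formula for jump processes \cite{Leo}. Hence
\begin{align*}
H_n(t)&\leq\int_0^t\sum_x\bb E\Big[\tilde h_x\log\frac{\tilde h_x}{h_x}-\tilde h_x+h_x\Big]ds\\
&\leq C(1+t)\int_0^t\sum_x\bb E\big[(\tilde h_x^{1/2}-h_x^{1/2})^2\big]ds,
\end{align*}
where we used $z\log z-z+1\leq C(1+\log_+z)(\sqrt z-1)^2$. Lemma \ref{l1}, with $f$ a row of $J^n$, gives
\[
\bb E\big[(\tilde h_x^{1/2}-\bar h_x^{1/2})^2\big]\leq\frac{\bb E[(J^n\ast w^k)_x^2]}{\epsilon e^{-s}\varrho_x}\leq C(1+s)^{2d_*+3}e^s/N.
\]
By the triangle inequality in a weighted $\ell^2$ space, $(\bar h_x^{1/2}-h_x^{1/2})^2$ is at most $\|J\|_\infty$ times the maximum in \eqref{hell}. Altogether, $H_n(t)\leq C(1+t)^{2d_*+6}e^{2t}$. Since $2d_*+6\leq d+8$, Lemma \ref{lb1} finishes the proof. \qed

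\section{Growth of Fluctuations}\label{s4}

In this section we prove Theorem \ref{t2}. We construct a periodic solution for a finite network of populations, show that it has Floquet exponent $\gamma$, and then return to the particle system.

It is enough to treat $\gamma\geq1/2$. Fix an even integer $L\geq12/(1-\gamma)\geq24$ and put
\[
T:=\tfrac12\sqrt{\log k},\qquad P:=LT.
\]
In Sections \ref{s41}--\ref{s43}, $k$ is large and limits refer to $k\to\infty$. Constants $c,C>0$ do not depend on $k$, and $f\asymp g$ means $cg\leq f\leq Cg$. A quantity is \emph{negligible} if it is $O(e^{-cT^2})$.

\subsection{The response to a periodic input}\label{s41}

A \emph{signal} is a positive, continuous, $P$-periodic function $f$ such that $e^tf(t)$ is nondecreasing. For $r\leq t$, a signal satisfies
\begin{equation}\label{sig}
f(r)\leq e^{t-r}f(t),\qquad(1-e^{r-t})f(r)\leq\int_r^tf\leq e^{t-r}f(t).
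\end{equation}
Given a signal $g$, consider the equation $\frac d{dt}\vec u=(A+kgM)\vec u$, with propagator $\Pi$. Since $\Pi(P,0)$ is a stochastic matrix with positive entries, there is a unique $P$-periodic solution in $\mc P_k$. It has positive coordinates and depends continuously on $g$. Its last coordinate $y=:\mc Rg$ is again a signal.

Let $\Gamma$ be the average of $k$ independent exponential variables of mean one, and write $\E$ for the expectation over $\Gamma$. Define the random time $s=s(t)<t$ by $\int_s^tg=\Gamma$. Its density is $\pi(s,t)kg(s)$, in the notation of Appendix \ref{aa} with $h=kg$. Sending the initial time to $-\infty$ in \eqref{A1}, we obtain
\begin{gather}
\dot y+y=gU,\qquad U(t):=\E\big[y(s)/g(s)\big],\label{U}\\
y(t)+\E\int_s^ty=1.\label{cons}
\end{gather}
The first identity is the case $i=k-1$, and the second is the sum over $i<k$. The latter is the conservation identity of population models of spiking neurons \cite{Ger}.

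Call $b\in H^1_{\rm loc}(\bb R)$ a \emph{Floquet function} if $b(t+P)=e^{\gamma P}b(t)$. The \emph{linear response} to $b$ is
\[
\vec W(t):=\int_{-\infty}^t\Pi(t,r)\,k\dot b(r)M\vec u(r)\,dr.
\]
Then $q(t)=\mc S_gb(t):=\int_{-\infty}^tW^k$ is a Floquet function. By \eqref{A3}, with $kb$ in place of $b$ and the initial time sent to $-\infty$,
\begin{equation}\label{resp}
\dot q+q=\E[q(s)]+\varphi,\qquad\varphi(t):=\E\Big[\frac{y(s)}{g(s)}\big(b(t)-b(s)\big)\Big].
\end{equation}
Whenever $|q|$ equals its running maximum, \eqref{resp} shows that it grows at speed at most $|\varphi|$. Hence
\begin{equation}\label{maxp}
\sup_{r\leq t}|q(r)|\leq\int_{-\infty}^t|\varphi|.
\end{equation}

Let $\mc G:=\{|\Gamma-1|\leq e^{-T^2}\}$. The variance of $\Gamma$ is $1/k=e^{-4T^2}$, so $\E[(1+\Gamma)\mathbf 1_{\mc G^c}]$ is negligible. Every input $g$ below has integral between $1$ and $2$ over a period, so that $g\geq e^{-P}$ and $t-s\leq(1+\Gamma)P$. Every $b$ below is $O(e^{CP})$ on $(-\infty,P]$, and by \eqref{maxp} so is $\mc S_gb$. Thus $\mc G^c$ makes a negligible contribution to \eqref{U}, to \eqref{cons} and, for $t\leq P$, to \eqref{resp}. We use this without further comment.

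\subsection{The periodic solution}\label{s42}

Let $\mc C$ be the set of signals $p$ such that
\[
\int_0^Pp=1,\qquad p(t)\leq2e^{3-|t|}+e^{-4T}\quad\text{for }|t|\leq P/2.
\]
This set is convex and closed in the uniform norm, and it contains the normalized periodic extension of $e^{-|t|}$. We pass $p\in\mc C$ through a counter (index $2$) and a timer (index $1$), and look for a fixed point. All estimates are uniform in $p$.

The counter is defined by $g_2:=\frac32p$ and $y_2:=\mc Rg_2$. Define $\tau_\theta$ by $\int_{-P/2}^{\tau_\theta}g_2=\theta$, so that $\tau_{\theta+3/2}=\tau_\theta+P$. Fix a constant $R\geq1$ such that $\int_{R\leq|t|\leq P/2}g_2\leq0.05$. Then $\tau_\theta\in[-R,R]$ for $0.05\leq\theta\leq1.45$.

\begin{lemma}\label{l2}
The counter has the following properties.
\begin{itemize}
\item[a)] $g_2\asymp1$ and $y_2\asymp1$ on $[\tau_{0.3},R]$.
\item[b)] For $t\in[R,P+\tau_{0.9}]$, we have $U_2(t)\asymp1$, and $s(t)\in[\tau_{0.4},R]$ on $\mc G$.
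\item[c)] On $[R,4T]$, $y_2(t)\asymp te^{-t}$ and $\dot y_2/y_2=-1+O(1/t)$.
\item[d)] $\int_0^Py_2\asymp1$ and $\int_{4T}^{P-2T}y_2\leq Ce^{-2T}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $g_2\leq C$, and \eqref{sig} gives $g_2\geq c$ on $[\tau_{0.3},R]$. At $t=\tau_{1.1}$ we have $s\geq-R$ on $\mc G$, so \eqref{cons} and \eqref{sig} give $y_2(\tau_{1.1})\geq c$. For $\theta\in\{1.1,0.7\}$, put $t':=\tau_{\theta-0.55}$ and $t'':=\tau_{\theta-0.4}$. On $\mc G$, the interval $[s(t')+P,s(t'')+P]$ contains $[\tau_\theta,\tau_{\theta+0.05}]$, whose length is at least $c$. Subtracting \eqref{cons} at the two times, we find
\[
e^{2R}y_2(t'')\geq\int_{t'}^{t''}(\dot y_2+y_2)=\E\int_{s(t')}^{s(t'')}y_2\geq c\,y_2(\tau_\theta).
\]
Two applications give $y_2(\tau_{0.3})\geq c$, and a) follows from \eqref{sig}.

Since $s(\tau_\theta)=\tau_{\theta-\Gamma}$, part b) follows from a). Finally,
\[
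e^ty_2(t)=e^Ry_2(R)+\int_R^te^rg_2(r)U_2(r)\,dr.
\]
On $[R,4T]$ we have $e^rg_2(r)\asymp1$, which gives c). On $[R,P-R]$ the same identity gives $y_2(t)\leq C(te^{-t}+e^{t-P}+e^{-4T})$, which gives d).
\end{proof}

The timer is defined, with its time origin shifted by $T$, by
\[
K_1:=\Big(\int_0^Py_2-y_2(T)\Big)^{-1},\qquad g_1(t):=K_1y_2(t+T),\qquad y_1:=\mc Rg_1.
\]
Put $\eta:=g_1(0)$. The weight $K_1$ is chosen so that $\int_0^Pg_1=1+\eta$. By Lemma \ref{l2}, $K_1\asymp1$, $\eta\asymp Te^{-T}$, and $\dot g_1/g_1=-1+O(1/T)$ on $[-T/2,3T]$. In particular $g_1/\eta\to e^{-t}$ locally uniformly. Using also part d),
\begin{equation}\label{g1}
g_1(t)\geq\eta e^{-t/2}\ \text{ on }[-T/2,0],\qquad\frac1\eta\int_t^{P-3T}g_1\to e^{-t}\ \text{ for fixed }t.
\end{equation}
For the timer, write $t^+:=s(t)+P$ and $\varsigma:=1-\int_0^Py_1$. The definition of $s$ and \eqref{cons} become
\begin{equation}\label{plus}
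\int_t^{t^+}g_1=\eta+1-\Gamma,\qquad y_1(t)=\varsigma+\E\int_t^{t^+}y_1.
\end{equation}
On $\mc G$, the first integral equals $\eta$ up to a negligible error.

\begin{lemma}\label{l3}
The timer has the following properties.
\begin{itemize}
\item[a)] On $\mc G$, $s(t)\leq-T/3$ for all $t\leq P-T/2$, and $t^+\to-\log(e^{-t}-1)$ for each fixed $t<0$.
\item[b)] $U_1\leq Ce^{10T-P}$ on $[1,P-T/2]$, and $U_1(t)\to0$ for each fixed $t>0$.
\item[c)] $\int_0^Py_1\geq1/2$, and $y_1(t)\leq e^{3-|t|}+e^{-5T}$ for $|t|\leq P/2$.
\item[d)] $\eta U_1(t)\leq Ce^{-|t|}$ on $[-T/2,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t\in[-T/2,-3]$. On $\mc G$, \eqref{sig}, \eqref{g1} and \eqref{plus} give $0<1-e^{t-t^+}\leq1.1e^{t/2}$, and so
\begin{equation}\label{step}
0<t^+-t\leq2e^{t/2}\leq1/2.
\end{equation}
Since $s(t)$ is increasing and $s(t+P)=t^+$, this gives the first claim of a). The second follows from $g_1/\eta\to e^{-t}$.

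Next we bound $\varsigma$. By \eqref{g1}, $\int_1^{P-3T}g_1\leq\eta/2$. Thus for $t\in[1,P-3T]$ we have $t^+\geq P-3T$ on $\mc G$, and
\[
y_1(t)\geq\varsigma'+\int_t^{P-3T}y_1,
\]
where $\varsigma'$ differs negligibly from $\varsigma$. Gronwall's inequality gives $1\geq y_1(1)\geq\varsigma'e^{P-3T-1}$. Hence $\varsigma\leq Ce^{3T-P}$, which proves the first claim of c).

By \eqref{plus} and \eqref{step}, for $t\in[-T/2,-3]$,
\[
y_1(t)\leq Ce^{3T-P}+2e^{t/2}\max_{[t,t+1/2]}y_1.
\]
This inequality can be iterated at least $2(|t|-3)$ times, with factors at most $1/2$. Since $y_1\leq1$, we get
\begin{equation}\label{front}
y_1(t)\leq Ce^{3T-P}+e^{3-|t|}\qquad\text{on }[-T/2,1].
\end{equation}
Starting from $t=-T/3$, the first $\lfloor T/6\rfloor$ factors are at most $2e^{-T/8}$, so their product is negligible. Thus $y_1(-T/3)\leq Ce^{3T-P}$. By \eqref{sig}, $y_1\leq Ce^{6T-P}$ on $[-3T,-T/3]$.

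Let $t\in[1,P-T/2]$. On $\mc G$ we have $t^+\leq P-T/3$ and $\int_{P-3T}^{t^+}g_1\geq c\eta$. Therefore $y_1(t^+)\leq Ce^{6T-P}$ and, by \eqref{sig}, $g_1(t^+)\geq c\eta e^{-3T}\geq e^{-4T}$. This proves the first claim of b). By \eqref{g1}, the same argument applies to each fixed $t>0$, with $c$ depending on $t$.

Now \eqref{U} and \eqref{sig} give
\begin{equation}\label{tail}
y_1(t)\leq e^{1-t}+CPe^{10T-P}g_1(t)\qquad\text{on }[1,P-T/2].
\end{equation}
As $g_1\leq C$ and $P\geq24T$, part c) follows from \eqref{front} and \eqref{tail}.

We have $g_1\geq\eta$ on $[-T/2,0]$ and $g_1(t)\geq\eta e^{-t}$ for $t\geq0$. With \eqref{tail}, this shows that $\eta y_1/g_1\leq C$ everywhere, which gives d) on $[-3,1]$. For $t\in[-T/2,-3]$ we have $\eta y_1(t^+)/g_1(t^+)\leq y_1(t^+)\leq Ce^t$ on $\mc G$, by \eqref{step} and \eqref{front}. This completes d).
\end{proof}

By Lemma \ref{l3}\,c), the continuous map $p\mapsto y_1/\int_0^Py_1$ sends $\mc C$ into itself. Its values are bounded and $Ck$-Lipschitz, so for each large $k$ Schauder's theorem provides a fixed point. We work with such a fixed point from now on. It satisfies
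\begin{equation}\label{loop}
g_2=K_2y_1,\qquad g_1=K_1y_2(\cdot+T),\qquad K_2:=\tfrac32\Big(\int_0^Py_1\Big)^{-1}\asymp1.
\end{equation}
Since $\dot y_1+y_1=(g_1/\eta)(\eta U_1)$, the functions $y_1$ are Lipschitz on each bounded interval, uniformly in $k$.

\begin{lemma}\label{l4}
Suppose that $y_1\to\bar y$ locally uniformly along a subsequence, and put $\bar\jmath:=\bar y'+\bar y$. Then $\bar y>0$ on $\bb R$, $\bar\jmath>0$ on $(-\infty,0)$, and $\bar\jmath=0$ on $(0,\infty)$. Moreover, $\tau_{0.3}$ and $\tau_{0.5}$ have limits satisfying $\bar\tau_{0.3}<\min\{0,\bar\tau_{0.5}\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{l3}, $\bar y\leq e^{3-|t|}$, $\varsigma\to1-\int\bar y$, and $\bar y(t)=\bar y(0)e^{-t}$ for $t\geq0$. Passing to the limit in \eqref{plus} for $t<0$, and then letting $t\to-\infty$, we find that $\int\bar y=1$ and
\begin{equation}\label{limit}
\bar y(t)=\int_t^{-\log(e^{-t}-1)}\bar y\qquad(t<0).
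\end{equation}
Since $e^t\bar y$ is nondecreasing and $\bar y\not\equiv0$, we have $\bar y>0$ on $[0,\infty)$. By \eqref{limit} there cannot be a largest zero, so $\bar y>0$ everywhere. Differentiating \eqref{limit} shows that $\bar\jmath>0$ on $(-\infty,0)$.

For $0<\theta<3/2$ it follows that $\tau_\theta\to\bar\tau_\theta$, where $\frac32\int_{-\infty}^{\bar\tau_\theta}\bar y=\theta$. For $-\log2<t<0$, \eqref{limit} gives $\bar y(t)\geq\bar y(0)(2-e^{-t})$. Hence $1\geq\int_{-\log2}^\infty\bar y\geq2\log2\cdot\bar y(0)$, and $\bar y(0)<3/4$. Therefore $\frac32\int_{-\infty}^0\bar y=\frac32(1-\bar y(0))>0.3$.
\end{proof}

\subsection{The linear instability}\label{s43}

Let $I:=[-2T,P-2T]$ and $\varpi(t):=\max\{e^{-|t|/2},e^{-T/4}\}$. Let $\mc H$ be the space of Floquet functions with the norm
\[
\|q\|_{\mc H}:=\big\|(\dot q+q)/\varpi\big\|_{L^2(I)}.
\]
The formula $q(t)=\int_{-\infty}^te^{r-t}(\dot q+q)dr$ identifies $\mc H$ with $L^2(I)$. Since $\varpi(r)\leq e^{|t-r|/2}\varpi(t)$, the Cauchy--Schwarz inequality shows that if $\|q\|_{\mc H}\leq1$, then
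\begin{equation}\label{emb}
|q|\leq C\varpi\ \text{ on }I,\qquad|q|\leq Ce^{-\gamma P}\ \text{ on }(-\infty,-2T].
\end{equation}
Such functions are also uniformly $\frac12$-H\"older on $[-R,R]$.

We follow a perturbation $q\in\mc H$ through a counter and the next timer:
\[
q_2:=\mc S_{g_2}[K_2q],\qquad\mc Kq:=\mc S_{g_1}[K_1q_2(\cdot+T)],\qquad\ell(q):=q_2(T).
\]
The next two lemmas show that $\eta\mc K$ is close to an operator of rank one. Write $\tau:=\tau_{0.5}$.

\begin{lemma}\label{l5}
Uniformly over $\|q\|_{\mc H}\leq1$, we have $|q_2|\leq C$ on $(-\infty,P-2T]$, and
\begin{align}
\dot q_2+q_2&=(\dot y_2+y_2)\,q/y_1+o(1)&&\text{on }[-2T,\tau_{0.9}],\label{early}\\
q_2&=q_2(\tau)-y_2(\tau)q(\tau)/y_1(\tau)+o(1)&&\text{on }[T/2,2T].\label{late}
\end{align}
\end{lemma}

\begin{proof}
We use \eqref{resp} with $b=K_2q$. For $t\in[-2T,\tau_{0.9}]$, Lemma \ref{l2}\,b) and periodicity give $U_2\leq C$, and $s\leq R-P$ on $\mc G$. On this interval, therefore, $\varphi=U_2b+O(e^{-\gamma P})=O(\varpi)$. On $[\tau_{0.9},R]$ we have $|\varphi|\leq CU_2\leq C(\dot y_2+y_2)$, whose integral is bounded. On $[R,P-2T]$ we have $|\varphi|\leq C$.

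Since $\varphi(t+P)=e^{\gamma P}\varphi(t)$, it follows that $\int_{-\infty}^R|\varphi|\leq C$. By \eqref{maxp}, $|q_2|\leq C$ up to time $R$. On $[R,P-2T]$ we have $s\leq R$ on $\mc G$, so the right-hand side of \eqref{resp} is bounded, and so is $q_2$. Consequently $|q_2|\leq Ce^{-\gamma P}$ on $(-\infty,-2T]$. As $U_2b=(\dot y_2+y_2)q/y_1$, this proves \eqref{early}.

For $t\in[T/4,2T]$ we have $b(t)=o(1)$ and $\int_{-P/2}^tg_2=\frac32+o(1)$, so $s=\tau+o(1)$ on $\mc G$. On $[\tau_{0.4},\tau_{0.6}]$ the functions $q$, $q_2$, $y_1$, $y_2$ are bounded and equicontinuous, and $y_1\geq c$. Thus on $[T/4,2T]$ the right-hand side of \eqref{resp} equals that of \eqref{late}. Integrating gives \eqref{late}.
\end{proof}

Let $\psi\in\mc H$ be defined by $\dot\psi+\psi=\eta U_1\mathbf 1_{[-T/2,1]}$ on $I$. By Lemma \ref{l3}\,d), $\|\psi\|_{\mc H}\leq C$.

\begin{lemma}\label{l6}
Uniformly over $\|q\|_{\mc H}\leq1$, we have $\|\eta\mc Kq-K_1\ell(q)\psi\|_{\mc H}\to0$.
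\end{lemma}

\begin{proof}
We use \eqref{resp} with $b=K_1q_2(\cdot+T)$. By Lemma \ref{l5},
\[
|b|\leq Ce^{(j-1)\gamma P}\quad\text{on }(-\infty,jP-3T],\qquad j=0,1,2,
\]
and $b=K_1\ell(q)+o(1)$ on $[-T/2,1]$. By Lemma \ref{l3} and the choice of $L$,
\[
\eta|\varphi|\leq Ce^{10T-P+\gamma P}\leq Ce^{-2T}\ \text{ on }I\setminus[-T/2,1],\qquad\eta|\varphi|\leq Ce^{-|t|}\ \text{ on }[-T/2,1].
\]
Then \eqref{maxp} gives $\eta|\mc Kq|\leq Ce^{-T/3}$ on $(-\infty,-T/3]$. By Lemma \ref{l3}\,a), $\eta|\E[\mc Kq(s)]|\leq Ce^{-T/3}$ for all $t\in I$. This term, and the part of $\eta\varphi$ outside $[-T/2,1]$, contribute at most $CP^{1/2}e^{-T/12}$ to the norm.

On $[-T/2,1]$ there remains
\[
\eta\varphi-K_1\ell(q)\eta U_1=o(1)\,\eta U_1-\eta\,\E\big[y_1(s)b(s)/g_1(s)\big].
\]
Both terms are bounded by $Ce^{-|t|}$. The last one tends to zero for each fixed $t\neq0$, uniformly in $q$. For $t>0$ this is Lemma \ref{l3}\,b). For $t<0$, Lemma \ref{l3}\,a) gives $s\leq-3T$ on $\mc G$ for large $k$, so $|b(s)|\leq Ce^{-\gamma P}$. Dominated convergence ends the proof.
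\end{proof}

We must also check that the operator of rank one has a nonzero eigenvalue.

\begin{lemma}\label{l7}
We have $\limsup_{k\to\infty}\ell(\psi)<0$.
\end{lemma}

\begin{proof}
By compactness it suffices to argue along a subsequence as in Lemma \ref{l4}. The function $\eta U_1=(\eta/g_1)(\dot y_1+y_1)$ converges weakly on bounded intervals to $e^t\bar\jmath$, and its left tail is controlled by Lemma \ref{l3}\,d). Hence, locally uniformly,
\[
\frac{\psi(t)}{y_1(t)}\to\zeta(t):=\frac{\int_{-\infty}^te^{2r}\bar\jmath(r)\,dr}{\int_{-\infty}^te^r\bar\jmath(r)\,dr}.
\]
This is a weighted average of $e^r$ over $r\leq t$. It is nondecreasing, and strictly increasing on $(-\infty,0]$. By Lemma \ref{l4}, $\delta:=\zeta(\bar\tau_{0.5})-\zeta(\bar\tau_{0.3})>0$.

Fix $R'>R$. Integrating \eqref{early} over $[-R',\tau]$ and inserting the result into \eqref{late},
\[
\ell(\psi)=\int_{-R'}^\tau e^{r-\tau}(\dot y_2+y_2)(r)\big(\zeta(r)-\zeta(\tau)\big)dr+O(e^{-R'})+o(1).
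\]
The integrand is nonpositive. Keeping only $r\leq\tau_{0.3}$, we obtain
\[
\ell(\psi)\leq-\delta e^{-2R}y_2(\tau_{0.3})+O(e^{-R'})+o(1).
\]
Since $y_2(\tau_{0.3})\geq c$, the claim follows by letting $k\to\infty$ and then $R'\to\infty$.
\end{proof}

For a finite matrix $\mathsf J$ with nonnegative entries, consider the network equation
\begin{equation}\label{net}
\dot z=F(z),\qquad F(z)_\alpha:=A\vec z_\alpha+\Big(\sum_{\alpha'}\mathsf J_{\alpha\alpha'}z_{\alpha'}^k\Big)M\vec z_\alpha.
\end{equation}
Let $\bb V$ be the space of vectors $(\vec W_\alpha)_\alpha$ with $\sum_iW^i_\alpha=0$ for every $\alpha$.

\begin{proposition}\label{p2}
For every large $k$ there are a nonnegative matrix $\mathsf J$ with zero diagonal, and a $P$-periodic solution $z$ of \eqref{net} with positive coordinates, such that the linearization around $z$ has the Floquet multiplier $e^{\gamma P}$ on $\bb V$.
\end{proposition}

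\begin{proof}
By Lemmas \ref{l5}--\ref{l7}, we can write $\eta\mc K=K_1\ell(\cdot)\psi+\mc D$, where $\|\ell\|\leq C$, $\|\mc D\|\to0$ and $\nu_0:=K_1\ell(\psi)\in[-C,-c]$. On $[2\nu_0,\nu_0/2]$, the continuous function
\[
\nu\mapsto K_1\ell\big((\nu-\mc D)^{-1}\psi\big)=\nu_0/\nu+o(1)
\]
takes the value $1$. At that point $q:=(\nu-\mc D)^{-1}\psi$ is nonzero and $\eta\mc Kq=\nu q$. So $\mc Kq=-\mu q$ with $\mu\asymp e^T/T$. In particular, $\rho:=e^{\gamma T}/\mu$ belongs to $(0,1)$ for large $k$.

We couple two copies of a ring and perturb them in opposite directions, a standard device in the study of synchronization \cite{PC}. The populations are $\alpha=(i,l,\pm)$, with $i\in\{1,2\}$ and $l\in\bb Z/L\bb Z$. The nonzero weights are
\begin{gather*}
\mathsf J_{(2,l,\pm),(1,l,\pm)}=kK_2,\\
\mathsf J_{(1,l+1,\pm),(2,l,\pm)}=\tfrac{1+\rho}2kK_1,\qquad\mathsf J_{(1,l+1,\pm),(2,l,\mp)}=\tfrac{1-\rho}2kK_1.
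\end{gather*}
Let $\vec u_i$ be the periodic solution with input $g_i$. By \eqref{loop}, $\vec z_{(i,l,\pm)}(t):=\vec u_i(t-lT)$ solves \eqref{net}.

Let $\vec W_2$ be the linear response of the counter to $K_2q$, and $\vec W_1$ that of the timer to $-\mu^{-1}K_1q_2(\cdot+T)$. Then $W_2^k=\dot q_2$ and $W_1^k=\dot q\not\equiv0$. Put
\[
\vec W_{(i,l,\pm)}(t):=\pm(-e^{\gamma T})^l\,\vec W_i(t-lT).
\]
This depends only on $l$ modulo $L$, because $L$ is even and $\vec W_i(t+P)=e^{\gamma P}\vec W_i(t)$. Since $\rho\mu=e^{\gamma T}$, it solves the linearized equation.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Fix $k$, $\mathsf J$ and $z$ as in Proposition \ref{p2}. Constants may now depend on them, and $n\to\infty$. What follows is a version of the usual argument that small noise leaves an unstable state in logarithmic time; compare \cite{Kif}.

Choose smooth functions $\chi_\alpha:\bb T^d\to[0,1]$ with disjoint supports, and smooth probability densities $\beta_\alpha$ with $\chi_\alpha=1$ on the support of $\beta_\alpha$. With $\vec u_*$ the uniform vector in $\mc P_k$, let
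\[
J(x,x'):=\sum_{\alpha,\alpha'}\mathsf J_{\alpha\alpha'}\chi_\alpha(x)\beta_{\alpha'}(x'),\qquad\vec u_0:=\vec u_*+\sum_\alpha\chi_\alpha\big(\vec z_\alpha(0)-\vec u_*\big).
\]
Then \eqref{H1} holds and $J(x,x)=0$. By smoothness, $c_\alpha:=\frac1N\sum_x\beta_\alpha(x/n)=1+O(n^{-r})$ for every $r$. The averages
\[
\vec Z_\alpha:=\frac1{c_\alpha N}\sum_x\beta_\alpha\big(\tfrac xn\big)\vec\sigma_x
\]
have the drift \eqref{net} with $\mathsf J_{\alpha\alpha'}$ replaced by $\mathsf J_{\alpha\alpha'}c_{\alpha'}$. On the support of $\beta_\alpha$, the solution $\vec u^n$ takes a common value $\vec z^n_\alpha$, and $z^n$ solves this modified equation. By Gronwall's inequality, $|z^n-z|\leq C/N$ for $t\leq\log N$. Testing against the functions $\beta_\alpha$, we see that $X:=Z-z$ satisfies
\begin{equation}\label{test}
\bb E|X(t)|\leq C\mc E_n(t)^{1/2}+C/N\qquad(t\leq\log N).
\end{equation}

Let $V(t,s)$ be the propagator on $\bb V$ of the linearization around $z$. By Floquet theory and Proposition \ref{p2}, there are $\lambda\geq\gamma$ and an integer $j\geq0$ such that
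\[
\|V(t,s)\|\asymp\Phi(t-s)\quad(t\geq s),\qquad\Phi(t):=(1+t)^je^{\lambda t}.
\]
Write $X(t)=\mc N(t)+\int_0^t(F(Z)-F(z))ds$. Then $\mc N(t)\in\bb V$ is the sum of $X(0)$, a martingale started at zero with second moment $O(t/N)$, and an error $O(t/N)$. By Doob's inequality, $\Xi:=\sqrt N\sup_te^{-\lambda t/2}|\mc N(t)|$ satisfies $\bb E\,\Xi^2\leq C$. The linear approximation
\[
\bar X(t):=\mc N(t)+\int_0^tV(t,s)DF(z(s))\mc N(s)\,ds
\]
therefore satisfies
\[
|\bar X(t)|\leq C\,\Xi\,\Phi(t)/\sqrt N,\qquad\bb E[\bar X(t)\mid\sigma(0)]=V(t,0)X(0)+O(\Phi(t)/N).
\]

The vector $\sqrt NX(0)$ is bounded in $L^2$ and converges to a nondegenerate Gaussian vector on $\bb V$. Thus, for large $n$, $\bb E|BX(0)|\geq c\|B\|/\sqrt N$ for all linear maps $B$ of $\bb V$. Jensen's inequality gives $\bb E|\bar X(t)|\geq3c_1\Phi(t)/\sqrt N$ for some $c_1>0$. Since $\bb E\,\Xi^2\leq C$, there is a constant $\Lambda$ such that
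\[
\bb E\big[|\bar X(t)|\,\mathbf 1(\Xi\leq\Lambda)\big]\geq2c_1\Phi(t)/\sqrt N\qquad\text{for all }t.
\]

The process $X-\bar X$ is continuous and vanishes at $0$. Suppose that $\Xi\leq\Lambda$ and that $|X-\bar X|\leq c_1\Phi/\sqrt N$ on $[0,t]$. As $F$ is quadratic and $\Phi(s)\leq e^{-\lambda(t-s)}\Phi(t)$,
\[
|X(t)-\bar X(t)|\leq C\int_0^t\Phi(t-s)|X(s)|^2ds\leq C_1\Phi(t)^2/N.
\]
Fix $0<\theta<\min\{1,c_1/C_1\}$ and define $t_n$ by $\Phi(t_n)=\theta\sqrt N$. Then $t_n\to\infty$ and $t_n\leq(2\gamma)^{-1}\log N$. By continuity, on $\{\Xi\leq\Lambda\}$ the bound $|X-\bar X|\leq c_1\Phi/\sqrt N$ persists up to time $t_n$. Hence $\bb E|X(t)|\geq c_1\Phi(t)/\sqrt N$ on $[0,t_n]$, and by \eqref{test},
\[
\mc E_n(t)\geq c\,\Phi(t)^2/N\qquad(0\leq t\leq t_n).
\]
This gives both bounds on $\mc E_n$. The bounds on $H_n$ follow from Lemma \ref{lb1}. \qed

\appendix

\section{The equation of a single site}\label{aa}

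Let $h\geq0$ be continuous and $b$ absolutely continuous. Suppose that
\[
\tfrac d{dt}\vec u=(A+hM)\vec u,\qquad\tfrac d{dt}\vec W=(A+hM)\vec W+\dot bM\vec u,\qquad\sum_iW^i=0.
\]
Put $y:=u^k$, and let $q$ be a primitive of $W^k$. As in \cite[Section 4]{CL}, solutions are expressed through Poisson weights of the accumulated field:
\[
\pi_l(s,t):=\frac1{l!}\Big(\int_s^th\Big)^le^{-\int_s^th},\qquad\pi:=\pi_{k-1},\qquad\bar\pi(t):=\sum_{l<k}\pi_l(0,t)>0.
\]

\begin{lemma}\label{la}
For $i<k$, let $r^i:=q-\sum_{l\leq i}W^l-u^ib$. Then
\begin{gather}
u^i(t)=\sum_{l\leq i}\pi_{i-l}(0,t)u^l(0)+\int_0^t\pi_i(s,t)y(s)\,ds,\label{A1}\\
\int_0^t\pi(s,t)h(s)\,ds=1-\bar\pi(t),\label{A2}\\
(\dot q+q)(t)=u^{k-1}(t)b(t)+\int_0^t\pi(s,t)(hq-yb)(s)\,ds+\sum_{l<k}\pi_{k-1-l}(0,t)r^l(0).\label{A3}
\end{gather}
\end{lemma}

\begin{proof}
Identity \eqref{A1} is Duhamel's formula for the system $\dot u^0=y-hu^0$, $\dot u^i=h(u^{i-1}-u^i)$. Identity \eqref{A2} follows from $\partial_s\sum_{l<k}\pi_l(s,t)=\pi(s,t)h(s)$. Summing the equations for $W^0,\dots,W^i$ gives $\dot r^i=hW^i-\dot u^ib$, that is,
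\[
\dot r^0=(hq-yb)-hr^0,\qquad\dot r^i=h(r^{i-1}-r^i)\quad(0<i<k).
\]
This is the same system with source $hq-yb$ instead of $y$. Since $r^{k-1}=q+\dot q-u^{k-1}b$, we obtain \eqref{A3}.
\end{proof}

\section{Concentration bounds}\label{ab}

The first bound is taken from \cite[Section 3.3]{AJX}.

\begin{lemma}\label{lb1}
For all $n$ and $t$, we have $n^d\mc E_n(t)\leq H_n(t)+\log3$.
\end{lemma}

\begin{proof}
Let $S$ be the average in the definition of $\mc E_n(t)$. Under the product measure, Hoeffding's inequality shows that $S$ is sub-Gaussian with variance parameter $1/(4N)$, so $e^{NS^2}$ has mean at most $3$. Apply the entropy inequality to $NS^2$.
\end{proof}

\begin{lemma}\label{lb2}
If $(\xi_x;x\in\tdn)$ are centered and uncorrelated, then
\[
\bb E\Big[\sup_{\|\phi\|_{\mc C^{d_*}}\leq1}\Big(\sum_x\xi_x\phi\big(\tfrac xn\big)\Big)^2\Big]\leq C(d)\sum_x\bb E[\xi_x^2].
\]
\end{lemma}

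\begin{proof}
Expand $\phi$ in a Fourier series. By the Cauchy--Schwarz inequality, the supremum is at most $C\sum_{l\in\bb Z^d}(1+|l|^2)^{-d_*}\big|\sum_x\xi_xe^{2\pi\mathrm i\,l\cdot x/n}\big|^2$. Take expectations and use $2d_*>d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Abe} M.~Abeles, \emph{Corticonics: Neural Circuits of the Cerebral Cortex}, Cambridge University Press, 1991.

\bibitem{AJX} J.~Amorim, M.~Jara and Y.~Xiang, \emph{Quantitative hydrodynamics for a generalized contact model}, arXiv preprint, May 2024.

\bibitem{CDLP} L.~Chariker, A.~De Masi, J.~L.~Lebowitz and E.~Presutti, \emph{Scaling limit of a generalized contact process}, arXiv:2205.06423.

\bibitem{CL} L.~Chariker and J.~L.~Lebowitz, \emph{Time evolution of a mean-field generalized contact process}, arXiv:2108.00264.

\bibitem{Ger} W.~Gerstner, \emph{Population dynamics of spiking neurons: fast transients, asynchronous states, and locking}, Neural Comput. 12 (2000), 43--89.

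\bibitem{GHC} W.~Gerstner, J.~L.~van Hemmen and J.~D.~Cowan, \emph{What matters in neuronal locking?}, Neural Comput. 8 (1996), 1653--1676.

\bibitem{JMT} S.~Jahnke, R.-M.~Memmesheimer and M.~Timme, \emph{Stable irregular dynamics in complex neural networks}, Phys. Rev. Lett. 100 (2008), 048102.

\bibitem{JM} M.~Jara and O.~Menezes, \emph{Non-equilibrium fluctuations of interacting particle systems}, arXiv:1810.09526.

\bibitem{Kif} Y.~Kifer, \emph{The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point}, Israel J. Math. 40 (1981), 74--96.

\bibitem{Kur} T.~G.~Kurtz, \emph{Solutions of ordinary differential equations as limits of pure jump Markov processes}, J. Appl. Probab. 7 (1970), 49--58.

\bibitem{Leo} C.~L\'eonard, \emph{Girsanov theory under a finite entropy condition}, S\'eminaire de Probabilit\'es XLIV, Springer, 2012, 429--465.

\bibitem{LZ} T.~S.~Lim and S.~Zhang, \emph{Entropic chaos of mixed mean-field jump processes}, arXiv:2511.22926.

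\bibitem{PC} L.~M.~Pecora and T.~L.~Carroll, \emph{Master stability functions for synchronized coupled systems}, Phys. Rev. Lett. 80 (1998), 2109--2112.

\bibitem{Yau} H.-T.~Yau, \emph{Relative entropy and hydrodynamics of Ginzburg--Landau models}, Lett. Math. Phys. 22 (1991), 63--80.

\end{thebibliography}

\end{document}
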